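# Lower Bounds and Nearly Optimal Rates for Primal Averaging in Dual Methods under the Slater Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nedić and Ozdaglar showed that the running average of the Lagrangian minimizers generated by the constant-stepsize dual subgradient method approaches feasibility at rate $1/k$, and approaches the optimal cost up to an error level. We determine how far this can be improved. We consider convex, possibly nonsmooth, programs with $m$ constraints, a Slater vector of margin $\gamma$ whose cost is within $\Delta$ of optimal, and dual subgradients of Euclidean norm at most $L$. The numbers $\gamma,\Delta,L$ are known.

In the worst case over such programs and over $m$, no choice of multipliers makes the running average feasible before $L/(4\gamma)$ iterations, or feasible with cost error below $L\Delta/(\gamma k)$ at an odd iteration $k$. Our main result is a multiplier rule that meets both limits up to logarithmic factors. Its running average is exactly feasible from iteration $\tilde O(L/\gamma)$ on, and its cost error is $\tilde O(L\Delta/(\gamma k))$ for every $k$. When arbitrary weights are allowed, we show that for small $\epsilon$ the deterministic complexity of finding a feasible $\epsilon$-optimal point is $\Theta(m\log(1+L\Delta/(\gamma\epsilon m)))$. All bounds count iterations, not arithmetic operations.

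**Keywords:** Lagrangian relaxation, primal recovery, Slater condition, lower bounds, discrepancy.

## 1 Introduction

Lagrangian relaxation replaces a constrained problem by a sequence of simpler problems indexed by multipliers. Their solutions are usually infeasible, and a primal solution is formed by averaging them. In resource allocation and scheduling, the plain running average is often the only one available, because every Lagrangian minimizer is a decision that is carried out for one time slot.

Asymptotic convergence of primal averages was studied by Larsson, Patriksson and Strömberg [12], among others. Nedić and Ozdaglar [17] gave estimates for each iteration. Write $R=\Delta/\gamma$. For the subgradient method with stepsize $\alpha$ started at zero, their Proposition 2 gives

$$\|g(\hat x_k)^+\|\le \frac1k\Big(\frac{3R}{\alpha}+\frac{L^2}{2\gamma}+L\Big),\qquad f(\hat x_k)\le f^*+\frac{\alpha L^2}{2},$$

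where $\hat x_k$ is the running average. Balancing the two estimates gives the rate $1/\sqrt k$. Faster rates are known for strongly convex costs [21] and under local conditions on the dual function [20]. Cutting-plane methods recover primal solutions with specially computed weights [18]. Klein and Young [11] proved lower bounds for Lagrangian methods under componentwise bounds on the constraints.

Two lines of work are closest to ours. First, Harvey and Samadi [9] used discrepancy theory to order a known finite subset of $\mathbb R^m$ so that its running averages have Euclidean error $\tilde O(\sqrt m/k)$. This requires the points in advance, and it improves on $1/\sqrt k$ only when $k>m$. Second, Bullins, Guzmán, Martínez-Rubio and Molina [6] showed that a Euclidean-Lipschitz convex function can be minimized over a $1$-norm ball at rate $\tilde O(1/k)$; see also [13, 16]. Their analysis uses weights chosen in hindsight, and it does not bound the running average of the oracle's answers.

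The connection with [17] is that the Slater condition bounds the $1$-norm of the optimal multipliers. This bound is derived in [17], but the estimates there use it only through the Euclidean norm. We keep the $1$-norm and obtain the following results, under Assumptions 1 and 2 below.

- **Lower bounds.** The method of [17], started at zero, has worst-case error of order at least $RL/\sqrt k$ for every stepsize. For arbitrary multiplier rules, the limits are $RL/k$ for the cost and $L/(4\gamma)$ iterations for feasibility (Proposition 1).
- **A rule that attains these limits up to logarithms.** Changing only the multipliers removes the error level and makes the running average exactly feasible after finitely many iterations. The cost estimate holds at every iteration and depends on $m$ only through one logarithm (Proposition 3). This is the main result.
- **Sharp bounds for arbitrary weights.** For cost tolerance $\epsilon$ and Euclidean feasibility tolerance $\delta$, both small, the deterministic complexity is of order $m\log(1+n/m)$, where $n=\min\{RL/\epsilon,L^2/\delta^2\}$. The upper bound has an extra additive term $\log(2+RL/\epsilon)$, which is absorbed when $\delta=0$ (Propositions 2 and 4).

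Section 2 describes the model, and Section 3 proves the lower bounds. Section 4 constructs the multiplier rule. Section 5 treats weighted averages, and Section 6 concludes.

## 2 Problem and Dual Methods

In this section, we fix the class of problems and methods, and record three consequences of the Slater condition.

### 2.1 Notation and Terminology

We write $x'y$ for the inner product, $\|\cdot\|$ for the Euclidean norm, $e_j$ for the unit vectors and $\mathbf 1$ for the vector of ones. The positive part of $u$ is $u^+$, and $u^-=(-u)^+$. Logarithms are natural unless a base is shown. The letters $c$ and $C$, when used in estimates, denote positive absolute constants.

The primal problem is

$$\text{minimize } f(x)\quad\text{subject to } g(x)\le0,\ x\in X,$$

where $f,g_1,\dots,g_m$ are real-valued convex functions, $X$ is closed and convex, and the optimal value $f^*$ is finite. The dual function is $q(\mu)=\min_{x\in X}\{f(x)+\mu'g(x)\}$ for $\mu\ge0$. We assume that the minimum is attained. A problem comes with an *oracle*, which is a fixed choice of a minimizer $x(\mu)$ for each $\mu$.

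### 2.2 Slater Condition and Its Consequences

**Assumption 1** *(Slater Condition)* There are $\bar x\in X$ and $\gamma,\Delta>0$ such that $g(\bar x)\le-\gamma\mathbf 1$ and $f(\bar x)\le f^*+\Delta$.

**Assumption 2** *(Bounded Subgradients)* We have $\|g(x(\mu))\|\le L$ for all $\mu\ge0$.

Any positive $\Delta\ge f(\bar x)-q(0)$ is admissible. In [17], the bound $L$ is imposed only along the generated sequence. We impose it at all multipliers because we compare different methods. Such a bound exists whenever $X$ is compact. Throughout,

$$R=\Delta/\gamma,\qquad \kappa=L/\gamma .$$

A *dual method* is a deterministic rule that knows $m,\gamma,\Delta,L,f(\bar x),g(\bar x)$. At iteration $i$, it chooses $\mu_i\ge0$ from the values of $f$ and $g$ at the earlier points, and obtains $x_i=x(\mu_i)$. Its *running average* is

$$\hat x_k=\frac1k\sum_{i=0}^{k-1}x_i .$$

Every iteration enters this average, including those that repeat an earlier multiplier.

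**Lemma 1** Let Assumptions 1 and 2 hold. Then:

(a) For all $\mu\ge0$ and $\tau\in[0,\gamma]$, we have $q(\mu)+\tau\|\mu\|_1\le f^*+\tau R$.

(b) There is $\mu^*\ge0$ with $q(\mu^*)=f^*$ and $\|\mu^*\|_1\le R$.

(c) We have $m\le\kappa^2$.

**Proof.** (a) The case $\tau=0$ is weak duality. The case $\tau=\gamma$ follows from $q(\mu)\le f(\bar x)-\gamma\|\mu\|_1$. The other cases are convex combinations of these two.

(b) The Slater condition gives strong duality with attainment. Apply (a) with $\tau=\gamma$.

(c) For $s>0$, we have $q(0)-s\sqrt m\,L\le q(s\mathbf 1)\le f(\bar x)-sm\gamma$. Divide by $s$ and let $s\to\infty$. ■

## 3 Lower Bounds

All our examples are linear programs of one form. Given finitely many *columns* in $\mathbb R\times\mathbb R^m$, let $X$ be their convex hull. Let $f(x)$ be the first coordinate of $x$, and let $g(x)$ consist of the others. The oracle always returns a column.

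### 3.1 Running Averages

We first bound the performance of the subgradient method, and then that of every multiplier rule.

**Proposition 1** Let $L\ge\gamma>0$ and $\Delta>0$. The following hold for problems satisfying Assumptions 1 and 2 with these parameters.

(a) For every $\alpha>0$ and $k\ge2$, there is a problem with $m=1$ on which the method $\mu_0=0$, $\mu_{i+1}=[\mu_i+\alpha g(x_i)]^+$ has
$$\max\{R\,g(\hat x_k),\ f(\hat x_k)-f^*\}\ge \frac{RL}{3\sqrt k}.$$

(b) There is a problem with $m=1$ such that, for every dual method and every odd $k$,
$$\max\{R\,g(\hat x_k),\ f(\hat x_k)-f^*\}\ge \frac{RL}{k}.$$

(c) If $\kappa\ge2$, there is a problem with $m=\lceil\kappa/2\rceil$ on which $\hat x_k$ is infeasible for every dual method and every $k<\kappa/4$.

**Proof.** In all the examples, $f^*=0$.

(a) Put $b=L/\sqrt k$. If $\alpha\le R/(L\sqrt k)$, take the columns $(-Rb,b)$ and $\bar x=(\Delta,-\gamma)$. The first is the unique minimizer for $\mu<R$. Since $i\alpha b<R$ for $i<k$, it is returned $k$ times, and $g(\hat x_k)=b$.

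If $\alpha>R/(L\sqrt k)$, take the columns $(0,L)$, $(Rb,-L)$ and $(0,0)$, with $x(0)=(0,L)$ and $\bar x=(\gamma/L)(Rb,-L)$. The second column is the unique minimizer at $\mu=\alpha L$. The multipliers therefore alternate between $0$ and $\alpha L$, and $f(\hat x_k)=Rb\lfloor k/2\rfloor/k\ge Rb/3$.

(b) Take the columns $\pm(-RL,L)$, with $\bar x=(\Delta,-\gamma)$. Then $f=-Rg$ on $X$, and $|g(\hat x_k)|\ge L/k$ for odd $k$.

(c) Take the columns $\big(0,\ \tfrac L2(e_j-\mathbf 1/m)-\gamma\mathbf 1\big)$ for $j=1,\dots,m$, and let $\bar x$ be their mean. Their squared norms are at most $L^2/4+m\gamma^2\le L^2$. If column $j$ is returned at least once in the first $k<\kappa/4$ iterations, then
$$g_j(\hat x_k)\ge \frac L2\Big(\frac1k-\frac1m\Big)-\gamma\ge\frac{L}{2k}-2\gamma>0.\qquad ■$$

The examples in part (a) also apply when the multipliers are projected on an interval $[0,R']$ with $R'\ge R$, as in the modified method of [17].

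### 3.2 Arbitrary Weights

Proposition 1(b) relies on equal weights. We next show that, when there are many constraints, a bound of the same order holds for all weights.

Fix $m,\gamma,\Delta,L$, and let $\epsilon>0$ and $\delta\ge0$. Define $N(\epsilon,\delta)$ as the least $k$ for which some dual method can, on every problem with these parameters, output a convex combination $x$ of $\bar x,x_0,\dots,x_{k-1}$ with
$$f(x)\le f^*+\epsilon,\qquad \|g(x)^+\|\le\delta .$$
Set
$$n=\min\{RL/\epsilon,\ L^2/\delta^2\},$$
where the second term is infinite if $\delta=0$. The proof below adapts the resisting oracle of Nemirovski and Yudin [19].

**Proposition 2** Let $m\le\kappa^2$ and $\epsilon\le\Delta/4$. Then:

(a) If $s\le m$ and $P$ are positive integers with $64^Ps\le n$, then $N(\epsilon,\delta)>sP$.

(b) If $n\ge64$, then $N(\epsilon,\delta)\ge c\,m\log(1+n/m)$.

**Proof.** (a) Put $r=3\epsilon8^P/(2L)$. For $p=1,\dots,P$, let $r_p=r4^{-p}$ and $L_p=L2^{1-p}$. Given sign vectors $\sigma_p\in\{\pm1\}^s$, to be chosen later, define
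$$v_0=\frac r3\mathbf 1\in\mathbb R^s,\qquad v_p=v_{p-1}-r_p\sigma_p,\qquad h_p(\mu)=L_p\Big(\max_{j\le s}|\mu_j-v_{p,j}|-\frac{r_p}3\Big).$$
Note that $\|v_l-v_p\|_\infty\le r_p/3$ for $l\ge p$. As columns, take the coefficients of the affine pieces of
$$q(\mu)=\min\Big\{0,\ \ \Delta-\gamma\mathbf 1'\mu,\ \ \min_p\,\big(2\epsilon-h_p(\mu)\big)\Big\}.$$
The second piece gives $\bar x=(\Delta,-\gamma\mathbf 1)$. All slopes have norm at most $L$.

Let $u$ be $v_P$, extended by zeros to $\mathbb R^m$. Its nonzero entries lie in $(0,\epsilon8^P/L)$. Hence
$$\|u\|_1\le R/8,\qquad \delta\|u\|<\epsilon,\qquad h_p(u)\le0\ \text{ for all }p .$$
Thus every column other than the one given by the piece $0$ satisfies
$$f(x)+u'g(x)\ge2\epsilon. \tag{1}$$
In particular, $q(u)=0$. The zero column is feasible, so $f^*=0$.

We now choose the signs. Divide the $sP$ iterations into $P$ phases of length $s$. At a multiplier $\mu$ in phase $p$, select an index $j$ maximizing $|\mu_j-v_{p-1,j}|$ among those for which $\sigma_{p,j}$ is still free. Fix this sign so that
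$$|\mu_j-v_{p,j}|=|\mu_j-v_{p-1,j}|+r_p .$$
Whatever the remaining signs are, the maximum $d=\max_{j\le s}|\mu_j-v_{p,j}|$ is attained at an index whose sign is fixed, and $d\ge r_p$. Therefore
$$h_p(\mu)\ge\tfrac23L_pd\ge\tfrac23L_Pr_P=2\epsilon ,$$
and, for $l>p$,
$$h_l(\mu)\le\tfrac12L_p(d+r_p/3)\le\tfrac23L_pd\le h_p(\mu).$$
So $q(\mu)$ is attained by an already determined piece other than the piece $0$. The oracle returns the corresponding column, or its earlier answer if $\mu$ is a repetition.

All the answers, as well as $\bar x$, satisfy (1). Hence every convex combination $x$ of them with $\|g(x)^+\|\le\delta$ has $f(x)\ge2\epsilon-\delta\|u\|>f^*+\epsilon$.

(b) If $n\le64m$, use $s=\lfloor n/64\rfloor$ and $P=1$. Otherwise, use $s=m$ and $P=\lfloor\log_{64}(n/m)\rfloor$. ■

In particular, for $\kappa/16\le k\le m$, no method with any weights guarantees a feasible point of cost at most $f^*+RL/(64k)$ after $k$ iterations.

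## 4 A Multiplier Rule for the Running Average

In this section, we attain the limits of Proposition 1(b) and (c) up to logarithmic factors. We first choose multipliers so that every interval of oracle answers can be balanced by a slight change of weights. We then realize these weights by repeating multipliers, in an order that keeps all partial sums small. Finally, we tighten the constraints during a few stages to obtain exact feasibility.

### 4.1 Basic Relations

Let $S=\{p\in\mathbb R^m\mid p\ge0,\ \|p\|_1\le1\}$. For $z=(z_0,z_1,\dots,z_m)$, define
$$\Omega(z)=z_0+\max\{0,z_1,\dots,z_m\}.$$
This is the support function of $\{1\}\times S$. It is sublinear, and $|\Omega(z)|\le2\|z\|_\infty$.

Fix $\tau\in[0,\gamma]$. We use multipliers $\mu=3Rp$ with $p\in S$. With an iteration at $\mu$ we associate the vectors
$$y=\frac{g(x(\mu))+\tau\mathbf 1}{4L},\qquad a=(-p'y,\ y). \tag{2}$$
By Lemma 1(c), we have $\|y\|\le1/2$. This implies $\|a\|\le1$ and $|\Omega(\pm a)|\le1$.

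The next lemma shows that $\Omega$ controls both errors.

**Lemma 2** Let Assumptions 1 and 2 hold. Consider $r$ iterations whose vectors (2) satisfy $\Omega(\sum_i a_i)\le W$. Then
$$\sum_i\big(f(x_i)-f^*\big)\le12RLW+r\tau R,\qquad \sum_i g(x_i)\le\Big(6LW-\frac{r\tau}2\Big)\mathbf 1 .$$

**Proof.** Let $\tilde g_i=g(x_i)+\tau\mathbf 1$, $v=\|(\sum_i\tilde g_i)^+\|_\infty$ and $F=\sum_i(f(x_i)-f^*)$. The hypothesis reads
$$-\sum_i\mu_i'\tilde g_i+3Rv\le12RLW.$$
Lemma 1(a) gives $f(x_i)+\mu_i'\tilde g_i\le f^*+\tau R$. Therefore
$$F+3Rv\le12RLW+r\tau R,$$
which proves the first estimate. By Lemma 1(b), we have $F\ge-(\mu^*)'\sum_i g(x_i)\ge-Rv$. Thus $v\le6LW+r\tau/2$. The second estimate follows from $\sum_ig(x_i)\le(v-r\tau)\mathbf 1$. ■

The following lemma is the key step. The benefit of bounded reweighting in hindsight was observed in [6]. We need weights arbitrarily close to one, and we need them on all intervals. The proof borrows three devices: Gaussian averaging of gradients, as in the Steiner point [5]; comparison of shifted distributions, as in [1]; and addition of the initial potential at each step, as in [10].

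**Lemma 3** *(Reweighting)* Let $T\ge2$, $\theta\in(0,1]$ and $\ell=\log((m+1)T)$. There is a rule choosing $p_t\in S$ from $y_1,\dots,y_{t-1}$ with the following property. For any vectors $y_1,\dots,y_T$ of norm at most $1/2$ and any interval $I\subseteq\{1,\dots,T\}$, there are weights $\lambda_t\in[1,1+\theta]$, $t\in I$, such that the vectors $a_t=(-p_t'y_t,y_t)$ satisfy
$$\Omega\Big(\sum_{t\in I}\lambda_ta_t\Big)\le\frac{400\,\ell}{\theta}.$$

**Proof.** Let $\beta=\theta/100$ and $\sigma=\sqrt\ell/\beta$. Let $Z$ be a centered Gaussian vector in $\mathbb R^{m+1}$ with independent coordinates of variance $\sigma^2$. Define
$$H_0(z)=e^{\beta\Omega(z)},\qquad H_t(z)=H_0(z)+\min_{1\le\lambda\le1+\theta}H_{t-1}(z+\lambda a_t),$$
and put $\Phi_t(z)=\mathbb E\,H_t(z+Z)$. By induction, each $H_t$ is positive and convex, and
$$H_t(z+w)\le e^{\beta\Omega(w)}H_t(z)\qquad\text{for all }z,w. \tag{3}$$
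Thus $\Phi_t$ is finite and smooth, and it also satisfies (3). Jensen's inequality gives $H_t(0)\le\Phi_t(0)$.

Differentiating (3) for $\Phi_{t-1}$ gives $\nabla\Phi_{t-1}(0)'w\le\beta\Phi_{t-1}(0)\Omega(w)$ for all $w$. Since $\Omega$ is the support function of $\{1\}\times S$, there is $p_t\in S$ with
$$\nabla\Phi_{t-1}(0)=\beta\Phi_{t-1}(0)\,(1,p_t).$$
This is the rule. It ensures $\nabla\Phi_{t-1}(0)'a_t=0$ for every $y_t$.

We claim that
$$\Phi_t(0)\le(1+1/T)\,\Phi_{t-1}(0)+\Phi_0(0). \tag{4}$$
Write $H=H_{t-1}$ and $a=a_t$. Let $D(z)$ be the directional derivative of $H$ at $z$ along $a$. By (3), we have $|D|\le\beta H$, and dominated convergence gives $\mathbb E\,D(Z)=\nabla\Phi_{t-1}(0)'a=0$. By convexity,
$$\min_{1\le\lambda\le1+\theta}H(z+\lambda a)=H(z)+\int_0^1D(z+sa)^+\,ds-\int_0^{1+\theta}D(z+sa)^-\,ds .$$

Put $Y=a'Z/\sigma^2$ and $M_s=\exp\big(sY-s^2\|a\|^2/(2\sigma^2)\big)$. The Gaussian change of measure gives $\mathbb E\,D(Z+sa)^\pm=\mathbb E[D(Z)^\pm M_s]$. Let
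$$A=\int_0^1M_s\,ds,\qquad B=\int_0^{1+\theta}M_s\,ds,\qquad b=e^{\theta/4}.$$
Taking expectations and subtracting $b\,\mathbb E\,D(Z)=0$, we obtain
$$\Phi_t(0)-\Phi_0(0)-\Phi_{t-1}(0)=\mathbb E\big[D(Z)^+(A-b)+D(Z)^-(b-B)\big]. \tag{5}$$
We bound the expression in brackets in two cases.

*Case 1:* $|Y|\le\theta/16$. For $s\in[0,2]$, we have $|\log M_s|\le\theta/8+2/\sigma^2\le\theta/4$. Since $1+\theta\ge e^{\theta/2}$, it follows that $A\le b\le B$. The expression is nonpositive.

*Case 2:* $|Y|>\theta/16$. By (3), the expression is at most
$$|D(Z)|\max\{A,b\}\le2\beta H(Z)e^{|Y|}\le2\beta\,\Phi_{t-1}(0)\,e^{\beta\Omega(Z)}e^{|Y|}.$$

Now $\Omega(Z)$ is the maximum of $m+1$ centered Gaussian variables of variance at most $2\sigma^2$, and $Y$ has variance at most $\sigma^{-2}$. Hence
$$\mathbb E\,e^{3\beta\Omega(Z)}\le(m+1)e^{9\ell}\le e^{10\ell},\qquad \mathbb E\,e^{3|Y|}\le3,$$
$$\mathbb P(|Y|>\theta/16)\le2e^{-\theta^2\sigma^2/512}\le2e^{-19\ell}.$$
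By Hölder's inequality, the right-hand side of (5) is at most
$$2\beta\,(6e^{-9\ell})^{1/3}\,\Phi_{t-1}(0)\le\Phi_{t-1}(0)/T.$$
This proves (4).

In the same way, $\Phi_0(0)\le(m+1)e^{\ell}\le e^{2\ell}$. Thus (4) gives $H_t(0)\le e(T+1)e^{2\ell}\le e^{4\ell}$ for $t\le T$. For $I=\{s,\dots,t\}$, the recursion and the inequality $H_{s-1}\ge H_0$ give
$$H_t(0)\ge\min_{\lambda\in[1,1+\theta]^I}\exp\Big(\beta\,\Omega\Big(\sum_{i\in I}\lambda_ia_i\Big)\Big).$$
The result follows by taking logarithms. ■

### 4.2 From Weights to Repetitions

We use the following theorem of Banaszczyk [3], in the weaker form that also follows from Alweiss, Liu and Sawhney [2, Theorem 1.1].

> There is an absolute constant $C_0$ such that, for any $v_1,\dots,v_K\in\mathbb R^d$ of Euclidean norm at most one, there are signs $\varepsilon_i\in\{\pm1\}$ with $\|\sum_{i\le r}\varepsilon_iv_i\|_\infty\le C_0\log(2dK)$ for all $r\le K$.

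It has two standard consequences, obtained by the arguments of Lovász, Spencer and Vesztergombi [14] and of Chobanyan [8]. We include the short proofs.

**Lemma 4** Let $v_1,\dots,v_K\in\mathbb R^d$ have norm at most one, and let $\Gamma\ge C_0\log(2dK)$. Then:

(a) For every $\lambda\in[0,1]^K$, there is $\nu\in\{0,1\}^K$ with $\|\sum_i(\nu_i-\lambda_i)v_i\|_\infty\le\Gamma$.

(b) The vectors can be reordered so that $\|\sum_{i\le r}v_i-\frac rK\sum_{i\le K}v_i\|_\infty\le2\Gamma$ for all $r$.

**Proof.** (a) Suppose that all $\lambda_i$ are multiples of $2^{-b}$, where $b\ge1$. Choose signs for the vectors at which $\lambda_i$ is an odd multiple, and add $\varepsilon_i2^{-b}$ to those entries. All entries are now multiples of $2^{1-b}$ in $[0,1]$, and the weighted sum has moved by at most $2^{-b}\Gamma$. Repeating this step proves the claim for dyadic $\lambda$. The general case follows by taking limits.

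(b) Let $w_i$ be $v_i$ minus the mean, so that $\|w_i\|\le2$ and $\sum_iw_i=0$. Take an order minimizing the largest $\infty$-norm $V$ of a partial sum. Choose signs whose signed partial sums are bounded by $2\Gamma$. List the vectors with positive sign in order, followed by the others in reverse order. Up to sign, each new partial sum has the form $\frac12(\sum_{i\le r}w_i\pm\sum_{i\le r}\varepsilon_iw_i)$. Hence $V\le V/2+\Gamma$. ■

An iteration cannot be withdrawn from the running average, so the weight of an answer can only increase. We respect this restriction by merging dyadic blocks, in the manner of Bentley and Saxe [4], and raising the base weight by one at each merge.

**Lemma 5** *(One Stage)* Let Assumptions 1 and 2 hold. Let $J\ge1$ be an integer and let $\tau\in[0,\gamma]$. Put
$$\ell_J=\log((m+1)2^J),\qquad B_J=(1600+8C_0)J^2\ell_J .$$
There is a procedure that performs between $2J2^J$ and $3J2^J$ iterations, with multipliers in $3RS$, whose vectors (2) satisfy:

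(a) $\Omega(\sum_ia_i)\le B_J$ for the sum over all its iterations.

(b) $\Omega(\sum_ia_i)\le(J+3)B_J$ for the sum over any initial segment of its iterations.

**Proof.** Apply Lemma 3 with $T=2^J$ and $\theta=1/(2J)$. Round $t$ begins with an iteration at $3Rp_t$, which yields $y_t$ and $a_t$. All other iterations repeat multipliers already used, and are not passed to the rule of Lemma 3. Put $\Gamma=2C_0\ell_J$, which is admissible in Lemma 4 for up to $2T$ vectors in $\mathbb R^{m+1}$.

A *block of level* $h\in\{0,\dots,J\}$ is an interval $I=\{i2^h+1,\dots,(i+1)2^h\}\subseteq\{1,\dots,T\}$. Multiply the weights that Lemma 3 provides for $I$ by $J+h$. Since $(J+h)\theta\le1$, the products lie in $[J+h,J+h+1]$. By Lemma 4(a), they can be rounded to integers $\nu_t^I\in\{J+h,J+h+1\}$ with
$$\Omega\Big(\sum_{t\in I}\nu_t^Ia_t\Big)\le1600J^2\ell_J+2\Gamma\le B_J. \tag{6}$$
Such integers can be found as soon as the vectors $a_t$, $t\in I$, are known.

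In round $t$, we process the blocks ending at $t$ in increasing order of level. To *process* $I$ is to repeat multipliers until each index $s\in I$ has been used exactly $\nu_s^I$ times.

At level zero, this means repeating the current multiplier. At level $h\ge1$, the two halves of $I$ have already been processed, so the current counts lie in $\{J+h-1,J+h\}$. Each index therefore needs zero, one or two more repetitions. We perform these repetitions, at most $2T$ in all, in the order given by Lemma 4(b).

At the end, all counts equal $2J$ or $2J+1$. This gives the number of iterations, and (6) gives part (a).

For part (b), consider any moment during the processing of a block $I$. The indices preceding $I$ split, according to the binary expansion of their number, into at most $J$ processed blocks whose parents are not yet processed. By (6), their total contribution to $\Omega$ is at most $JB_J$.

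If $I$ has level zero, its contribution is at most $J+1\le B_J$. Otherwise, its current sum is within $2\Gamma$, in the $\infty$-norm, of a convex combination of its sums before and after processing. By (6), the values of $\Omega$ at these two sums are at most $2B_J$ and $B_J$. The contribution of $I$ is thus at most $2B_J+4\Gamma\le3B_J$. Subadditivity of $\Omega$ completes the proof. ■

### 4.3 Estimates for the Averaged Primal Sequence

We now define the method. Let $U_J=24LJB_J$. This sequence is increasing and satisfies
$$8U_J\le U_{2J}\le16U_J. \tag{7}$$
Let $J_0$ be the least positive integer such that $U_{2J}\le\gamma J2^J$ for all $J\ge J_0$. The method runs the stages $J=1,2,\dots$ of Lemma 5 in succession, using
$$\tau_J=\begin{cases}U_{2J}/(J2^J)&\text{if }J\in\{J_0,2J_0,4J_0,\dots\},\\ 0&\text{otherwise.}\end{cases}$$
We call the stages with $\tau_J>0$ *tightened*. The running average is never restarted. Apart from the parameters, the method uses only the vectors $g(x_i)$.

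**Proposition 3** Let Assumptions 1 and 2 hold, and let $\hat x_k$ be the running average of this method. Put $\Lambda_k=\log^3(2k)\log(2mk)$. Then, for all $k\ge1$:

(a) The constraint violation satisfies
$$\|g(\hat x_k)^+\|_\infty\le \frac{CL\Lambda_k}{k},$$
and $g(\hat x_k)\le0$ whenever $k\ge C\kappa\log^4(2\kappa)$.

(b) The cost satisfies
$$f(\hat x_k)\le f^*+\frac{CRL\Lambda_k}{k}.$$

(c) The cost also satisfies $f(\hat x_k)\ge f^*-R\,\|g(\hat x_k)^+\|_\infty$.

**Proof.** Suppose that the $k$-th iteration belongs to stage $J$. The stage lengths give $2^J\le2k$, so $U_J\le CL\Lambda_k$. We apply Lemma 2 to each completed stage and to the elapsed part of stage $J$. By Lemma 5, the corresponding values of $W$ add up to at most
$$(J-1)B_J+(J+3)B_J\le4JB_J=\frac{U_J}{6L}. \tag{8}$$

(a) By convexity, Lemma 2 and (8),
$$k\,g(\hat x_k)\le\sum_{i<k}g(x_i)\le U_J\mathbf 1 .$$
This proves the first claim.

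If $J>J_0$, there is a tightened stage $J'$ with $J'<J\le2J'$. It has at least $2J'2^{J'}$ iterations, so its term $-r\tau/2$ in Lemma 2 is at most $-U_{2J'}$. Hence
$$k\,g(\hat x_k)\le(U_J-U_{2J'})\mathbf 1\le0 .$$

It remains to bound the length of the first $J_0$ stages, which is at most $6J_02^{J_0}$. By Lemma 1(c), we have $\ell_J\le J+2\log(2\kappa)$. The inequality defining $J_0$ thus holds if
$$2^J\ge C\kappa J^2\big(J+2\log(2\kappa)\big).$$
This is the case whenever $2^J\ge C'\kappa\log^3(2\kappa)$, for a large enough absolute constant $C'$. Therefore $6J_02^{J_0}=O(\kappa\log^4(2\kappa))$.

(b) A tightened stage $J'$ has at most $3J'2^{J'}$ iterations, so its term $r\tau R$ in Lemma 2 is at most $3RU_{2J'}$. By (7), these terms add up, over the tightened stages $J'\le J$, to at most $3R\cdot\frac87\cdot16U_J$. Together with (8) and convexity, this gives
$$k\big(f(\hat x_k)-f^*\big)\le57RU_J .$$

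(c) By Lemma 1(b), we have $f(\hat x_k)+(\mu^*)'g(\hat x_k)\ge f^*$ and $\|\mu^*\|_1\le R$. ■

By Proposition 1, the cost estimate and the time to feasibility are both optimal in the worst case, up to the logarithmic factors. Moreover, in the range $C\kappa\log^4(2\kappa)\le k\le m$, Proposition 2 shows that arbitrary weights can improve the guarantee for feasible points by at most a factor of order $\Lambda_k$.

## 5 A Method with Arbitrary Weights

In this section, we show that Proposition 2 is sharp. We use a center-of-gravity method with a log-concave weight and soft cuts. Weighted centroids appear in [5], and perturbations with exponential tails are used in [7] to remove logarithms in convex body chasing.

For $\delta=0$, the bound below is a primal counterpart of the rates in [6], without logarithmic losses. An additional homogenizing variable lets the same method exploit $\delta>0$. We need Grünbaum's inequality for log-concave densities [15]: every closed halfspace containing the centroid has at least $1/e$ of the mass.

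**Proposition 4** Under Assumptions 1 and 2, for all $\epsilon>0$ and $\delta\ge0$,
$$N(\epsilon,\delta)\le C\big[m\log(1+n/m)+\log(2+RL/\epsilon)\big].$$

**Proof.** Let $s=\max\{1,n/m\}$ and $\bar t=1+16RL/\epsilon$. Let $\rho_0$ be the probability density on points $z=(w,t)\in\mathbb R^m\times[0,\bar t]$ proportional to $\prod_j\operatorname{sech}(w_j/s)$.

At step $i$, let $z_i=(w_i,t_i)$ be the centroid of $\rho_i$, so that $t_i>0$. We define a vector $d_i$ as follows.

- If $\|w_i^-\|\ge8$, set $d_i=(w_i^-/\|w_i^-\|,\,0)$ without calling the oracle.
- Otherwise, call the oracle at $\mu_i=Rw_i^+/t_i$, write $g_i=g(x(\mu_i))$, and set $d_i=L^{-1}(g_i,\,-\mu_i'g_i/R)$.

Then put
$$\rho_{i+1}(z)=\rho_i(z)\exp\big(-[1-d_i'(z-z_i)]^+\big).$$
All these functions are log-concave. The new factor is at most one, and it is at most $1/e$ where $d_i'(z-z_i)\le0$. Grünbaum's inequality gives
$$\int\rho_k\le(1-e^{-1}+e^{-2})^k\le e^{-k/4}. \tag{9}$$

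After $k$ steps, let $\mathcal A$ consist of $\bar x$ and the oracle's answers. Minimize $\sum_{x\in\mathcal A}\lambda_xf(x)$ over probability vectors $\lambda$ and vectors $\|y\|\le\delta$, subject to $\sum_x\lambda_xg(x)\le y$. If the optimal value is at most $f^*+\epsilon$, then $\sum_x\lambda_xx$ meets both tolerances by convexity. Suppose that it is larger. We show that this bounds $k$.

The auxiliary program satisfies the Slater condition. By duality, there is $u\ge0$ with
$$f(x)+u'g(x)>f^*+\epsilon+\delta\|u\|\qquad\text{for all }x\in\mathcal A .$$
Taking $x=\bar x$ gives $\|u\|_1\le R$. Since $q(\mu_i)\le f^*$, each oracle call satisfies
$$g_i'(u-\mu_i)>\epsilon+\delta\|u\|. \tag{10}$$
Set $t^*=16RL/(\epsilon+\delta\|u\|)$ and $w^*=t^*u/R$. Then $t^*+1\le\bar t$ and
$$\min\{\|w^*\|_1,\|w^*\|^2\}\le256\,n. \tag{11}$$

We claim that
$$d_i'\big((w^*,t)-z_i\big)\ge7\qquad\text{for all }i<k\text{ and }t\in[t^*,t^*+1]. \tag{12}$$
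At a step without an oracle call, the left-hand side is at least $\|w_i^-\|\ge8$, because $w^*\ge0$. At an oracle call, (10) gives $d_i'(w^*,t^*)\ge16$. It also shows that the last coordinate of $d_i$ is at least $-u'g_i/(RL)\ge-1$. Finally, $d_i'z_i=-g_i'w_i^-/L\le8$. This proves (12).

Let $Q$ be the density of $(w^*+\xi,t)$, where $t$ is uniform on $[t^*,t^*+1]$, each $\xi_j$ has density $\pi^{-1}\operatorname{sech}$, and all are independent. Each $\xi_j$ has mean zero and variance $\pi^2/4<3$. The $w$-part of $d_i$ has norm at most one. By (12) and the inequality $(v-6)^+\le v^2/24$,
$$\mathbb E_Q[1-d_i'(z-z_i)]^+\le1/8 .$$
Jensen's inequality now gives $\log\int\rho_k\ge-\mathbb E_Q\log(Q/\rho_0)-k/8$. Comparing with (9), and writing $\psi=\log\cosh$, we obtain
$$\frac k8\le\mathbb E_Q\log\frac Q{\rho_0}=\log\bar t+m\log s+\sum_j\mathbb E\Big[\psi\Big(\frac{w_j^*+\xi_j}{s}\Big)-\psi(\xi_j)\Big].$$

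We have $|\psi'|\le1$, $\psi''\le1$, $\mathbb E\,\psi'(\xi_j/s)=0$ and $\psi(\xi_j/s)\le\psi(\xi_j)$. So the $j$-th summand is at most $\min\{w_j^*,(w_j^*)^2\}/s$. By (11), the sum is at most $256\min\{n,m\}$. Both $\min\{n,m\}$ and $m\log s$ are at most $2m\log(1+n/m)$. Hence the method succeeds once $k$ exceeds the stated bound. ■

For $\delta=0$ and $n\ge64$, the term $\log(2+n)$ is at most $2m\log(1+n/m)$. Thus, for $m\le\kappa^2$ and $\epsilon\le\min\{\Delta/4,RL/64\}$, Propositions 2 and 4 give
$$N(\epsilon,0)=\Theta\Big(m\log\Big(1+\frac{L\Delta}{\gamma\epsilon m}\Big)\Big).$$

For $\delta>0$, the estimates of [17] call for a number of iterations of order at least $(RL/\epsilon)(L/\delta)$. Proposition 4 replaces this product by $\min\{RL/\epsilon,L^2/\delta^2\}$, plus a logarithm.

## 6 Conclusions

We have studied the limits of primal recovery under the Slater condition and a Euclidean bound on the subgradients. The error level in [17] comes from the multiplier update, and it can be removed without changing the oracle or the averaging scheme. Up to logarithmic factors, the best worst-case guarantee for the running average is exact feasibility after $L/\gamma$ iterations, with cost error $L\Delta/(\gamma k)$. For arbitrary weights, we have found the complexity of producing a feasible near-optimal point up to constant factors.

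Two questions remain. We do not know whether any of the logarithms in Proposition 3 is necessary. Also, our methods store past subgradients and evaluate high-dimensional integrals, and we have not bounded their arithmetic cost. It would be useful to obtain the same rates with an update as simple and as easily distributed as the subgradient step.
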